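# Green and Martin Kernel Encodings Identify Fullerenes and Benzenoids among Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers with random-walk structural encodings perform well on molecules, and this has been attributed to the way the encodings represent rings. We prove that, for a large family of molecules, they determine the entire graph. With six channels of the Green kernel, the Martin kernel, or the transition probabilities, the generalized distance Weisfeiler–Leman test distinguishes every fullerene and every benzenoid from every other connected graph. The number of channels does not depend on the size of the molecule. The result follows from a unique continuation theorem for surfaces made of five- and six-membered rings. If each such surface has an atom on exactly one ring or exactly one pentagon, the color of a single atom determines the universal cover obtained after filling in the rings. Under the same assumption, planar ring systems with any number of holes have Weisfeiler–Leman dimension at most two. Fullerenes have dimension exactly two, whereas the general bound for planar graphs is three. For annular ring systems satisfying the assumption, linearly many channels suffice and are sometimes necessary. A labeled dodecahedron shows that the assumption cannot be dropped.

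## 1 Introduction

Graph Transformers (GTs) receive the structure of their input through a structural encoding (SE). A successful example is the encoding by Relative Random Walk Probabilities (RRWP) [2]. The paper [1] introduced two related SEs, built from finite-step Green kernels (GKSE) and Martin kernels (MKSE). It reported gains on molecular benchmarks, suggested that they come from a better representation of substructures such as benzene rings, and left the theoretical question open.

The separating power of a GT with a relative SE is that of the Generalized Distance Weisfeiler–Leman test (GD-WL) [3, 4]. With random-walk SEs this test is strictly weaker than two-dimensional Weisfeiler–Leman refinement [5]. Worst-case separations, however, do not tell us whether it loses information about molecules. The obstacle is that GD-WL colors only nodes. An atom sees the colors around it as a multiset and is not told how they are arranged into rings.

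We show that the arrangement can be recovered. Two equations hold at every atom, one for its neighbors and one for the atoms opposite to it in hexagons. Together they propagate an agreement of colors from ring to ring. The propagation can be started at an atom lying on a single ring or on a single pentagon. We call such an atom an *anchor*.

Our contributions are the following, with all graphs assumed connected. (i) For polycyclic graphs in which every ring system has an anchor, six channels determine the universal ring cover (definitions are in Section 3.2). (ii) If the ring complex is also simply connected, they determine the graph and its automorphism orbits. In addition, they identify every unlabeled fullerene. (iii) We bound by two the Weisfeiler–Leman dimension of fullerenes and of anchored planar ring systems with holes. (iv) We show that identifying anchored annuli takes linearly many channels in the worst case, and that anchors cannot be dispensed with.

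These results answer the question of [1] at the level of expressiveness for these molecules. GKSE, MKSE and RRWP give the same final coloring. Under the assumptions of (ii), that coloring determines the number of occurrences of every substructure at every atom.

## 2 Related Work

**Expressiveness of Structural Encodings.** GD-WL was introduced in [3]. For an SE that marks the diagonal, two labeled graphs are separated by GD-WL exactly when some GT with that SE separates them [3, 4]. The encodings of [1, 2] are strictly stronger than shortest path distance. Gai et al. [6] characterize the homomorphism counts of the adjacency-based analogue, which counts cycles of length at most seven. Limitations of truncated encodings and of random-walk tokens appear in [7, 8].

**Complete Models on Planar Graphs.** Planar graphs have Weisfeiler–Leman dimension at most three [9]. Whether two suffices is studied in [10], and it does for polyhedral graphs whose pair colors are already orbits [11]. To our knowledge, the bound two was not known for fullerenes. Complete neural models have been obtained by transforming outerplanar graphs [12] and by following a planar isomorphism algorithm [13]. Other models take rings or faces as additional input [14, 15]. We use the existing SEs unchanged, on families of unbounded treewidth.

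**Origins of the Method.** The correspondence between color refinement and universal covering trees goes back to Angluin [16], and Theorem 1 is a two-dimensional counterpart. Our propagation rule is a form of zero forcing [17], applied to several relations at once. Extending an isomorphism of maps from one face is classical [18]. Rigidity of equitable colorings of the square grid is studied in [19].

## 3 Mathematical Background

### 3.1 Encodings and GD-WL

Input graphs are finite, simple, undirected and connected, with at least two nodes. Nodes may carry labels, such as atom types. Edges are unlabeled. Let $d_x$ be the degree of $x$, and let $\mathbf P=\mathbf D^{-1}\mathbf A$. The kernels of [1] are $\mathbf G^{(k)}=\sum_{i=0}^k\mathbf P^i$, $\mathbf M^{(0)}=\mathbf I$, and, for $k\ge1$,

$$
\mathbf M^{(k)}(x,y)=\frac{\mathbf G^{(k)}(x,y)}{\mathbf G^{(k)}(y,y)}\quad(x\ne y),\qquad
\mathbf M^{(k)}(x,x)=\frac{\mathbf G^{(k)}(x,x)-1}{\mathbf G^{(k-1)}(x,x)}. \tag{1}
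$$

RRWP, GKSE and MKSE with $K$ *channels* list the entries of $\mathbf P^k$, $\mathbf G^{(k)}$ and $\mathbf M^{(k)}$, respectively, for $0\le k<K$.

Given an SE $\psi$, GD-WL starts from the labels. In each round it appends to the color of $x$ the multiset of pairs $(\psi(x,y),\text{color of }y)$, where $y$ ranges over the graph containing $x$. We run it on two graphs $G,H$ simultaneously until the partition stops changing. It *identifies* $G$ if every connected $H$ with the same multiset of final colors is isomorphic to $G$.

A coloring $\chi$ of $V(G)\sqcup V(H)$ is *stable* if $\chi(x)$ determines the label of $x$ and the multiset

$$
\{\!\{(\chi(y),\mathbf P^0(x,y),\dots,\mathbf P^{K-1}(x,y))\}\!\}_y. \tag{2}
$$

If $G$ and $H$ share one color of a stable coloring, they have the same multiset of colors.

**Lemma 1.** *For each of the three SEs, GD-WL ends with the coarsest stable coloring.*

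### 3.2 Ring Systems and Ring Covers

A *ring* is a cycle of length five or six, called a pentagon or a hexagon. A *ring edge* is an edge on a ring. A *corner at $x$* is a two-edge path with middle node $x$. A graph is *polycyclic* if

1. it has no cycle of length three or four;
2. every node has at most three ring edges;
3. every corner lies on at most one ring.

The number of non-ring edges at a node is unrestricted.

Filling each ring with a disc gives the *ring complex*. A *ring system* is a component of the union of these discs. It is a compact surface, whose boundary consists of the edges lying on exactly one ring. The *ring cover* $\widetilde G$ is the graph of the universal cover of the ring complex. Its rings are exactly the lifts of the rings of $G$.

A ring system is *anchored* if one of its nodes lies on exactly one ring or on exactly one pentagon. A polycyclic graph is anchored if all its ring systems are.

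A *fullerene* is a cubic plane graph whose faces are pentagons and hexagons. A *benzenoid* is the part of the hexagonal lattice on and inside a cycle.

## 4 Main Results

### 4.1 Recovering the Ring Cover

**Theorem 1.** *Let $K\ge6$, let $G$ be polycyclic and anchored, and let $H$ be any connected graph. Suppose that $x\in G$ and $x'\in H$ have the same color in a stable coloring. Then $H$ is polycyclic, and a color-preserving isomorphism $\widetilde G\to\widetilde H$ takes a lift of $x$ to a lift of $x'$.*

Neither graph is assumed to be planar. Appendix A extracts ring information from the SEs, Appendix B proves unique continuation, and Appendix C proves all results of this section.

### 4.2 Identifying Molecules

The ring complex is simply connected exactly when every ring system is a disc or a sphere and every non-ring edge is a bridge. This allows fused systems of any size, joined by arbitrary acyclic linkers and side chains.

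**Theorem 2.** *Let $G$ be a labeled, anchored polycyclic graph with simply connected ring complex. For $K\ge6$, GD-WL with GKSE, MKSE or RRWP identifies $G$. Its color classes on $G$ are the orbits of the label-preserving automorphism group.*

**Corollary 1.** *With six channels, GD-WL identifies every unlabeled fullerene, every labeled fullerene with at least 30 nodes, and every labeled benzenoid.*

### 4.3 Molecules with Holes

The *boundary length* of a node is the size of its component in the subgraph formed by the edges on exactly one ring. It is zero if the node has no such edge. By 2-WL we mean the refinement of pairs, often called 3-WL in the learning literature. A graph has Weisfeiler–Leman dimension at most two if 2-WL distinguishes it from every non-isomorphic graph.

**Theorem 3.** *Let $G$ be a labeled, anchored polycyclic graph. Suppose that every ring system is a sphere with zero or more holes, and that every non-ring edge is a bridge. Then:*

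1. *for $K\ge6$, GD-WL identifies $G$ once boundary lengths are added to the labels;*
2. *$G$ has Weisfeiler–Leman dimension at most two.*

*Moreover, every unlabeled fullerene has dimension exactly two.*

For an annulus, such as an open nanotube, long walks can replace the additional label.

**Theorem 4.** *Let $G$ be a labeled, anchored polycyclic graph on $n$ nodes whose ring complex is an annulus. GD-WL identifies $G$ when $K\ge n+1$. For every $m\ge4$, some such graph with $n=4m$ is not identified with any $K\le n/4$.*

## 5 Analysis of the Assumptions

**Proposition 1.** *The following hold for all three SEs.*

1. *With $K\le3$, all unlabeled fullerenes of a given order receive the same colors.*
2. *There are two non-isomorphic labelings of the dodecahedron that receive the same colors for every $K$.*

The proof is in Appendix D. The dodecahedron is polycyclic and its ring complex is a sphere, but it has no anchor. Theorem 2 therefore fails without anchors, and these SEs are not complete on all labeled planar graphs.

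## 6 Conclusion

Six channels recover the ring cover of every anchored polycyclic graph. When the ring complex is simply connected, they recover the graph itself. For annuli, the remaining ambiguity is a Möbius twist, which long walks detect.

These statements concern expressiveness, with exact values and unrestricted depth. They do not address training. They also do not cover bond labels, three- and four-membered rings, or spiro and bridged ring systems. We do not know whether GD-WL with sufficiently many channels identifies every unlabeled planar graph.

# A Ring Information in the Encodings

## A.1 Visible and Equitable Matrices

*Proof of Lemma 1.* GKSE and RRWP determine each other by partial sums and differences. All three SEs mark the diagonal. Hence, in a coloring fixed by refinement, the color of $y$ determines its diagonal encoding. By eq. (1), the diagonal encodings of GKSE and MKSE determine each other. Given the diagonal encoding at $y$, so do their values at $(x,y)$. The three refinements therefore fix the same colorings. ∎

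In Appendices A and B, we fix $K\ge6$, a polycyclic graph $G$, and a stable coloring $\chi$ in which $G$ and $H$ share a color. Matrices are block diagonal on $V(G)\sqcup V(H)$.

A quantity defined on pairs is *visible* if it is a function of $\chi(x)$, $\chi(y)$ and $(\mathbf P^k(x,y))_{k<K}$. A matrix $B$ is *equitable* if $\sum_{\chi(y)=c}B(x,y)$ depends only on $\chi(x)$ and $c$. Visible matrices are equitable by eq. (2).

In particular, $\mathbf A$ is equitable. This has three standard consequences:

- A color determines the degree.
- The number of non-backtracking walks from $x$ with a given color sequence depends only on $\chi(x)$.
- The colored universal covering tree, rooted at a directed edge, depends only on the colors of the ends of that edge.

For a ring $R$, put $w(R)=\prod_{z\in R}d_z^{-1}$. Let $O(x,y)$ be the sum of $w(R)$ over the hexagons in which $x$ and $y$ are opposite. For an edge $xy$, let $w_r(xy)$ be the sum of $w(R)$ over the rings of length $r$ containing it.

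**Lemma 2.** *The graph $H$ has no cycle of length three or four. The matrix $O$ is equitable, and $w_5,w_6$ are visible.*

*Proof.* A node $x$ lies on a triangle exactly when $\mathbf P^3(x,x)>0$. It lies on no four-cycle exactly when its number of non-backtracking two-step walks equals the number of $y\ne x$ with $\mathbf P^2(x,y)>0$. Both conditions depend only on $\chi(x)$, which proves the first assertion.

Let $N(x,y)$ be the sum of the walk probabilities of the three-edge paths from $x$ to $y$. It is zero for adjacent nodes and equals $\mathbf P^3(x,y)$ otherwise, so it is visible. Let $N_2(x,y)$ be the sum of the squares of these probabilities. It is equitable, since it sums a function of the color sequence over non-backtracking walks. Two distinct three-edge paths with the same ends form a hexagon, so

$$
O(x,y)=\frac{d_x}{2d_y}\bigl(N(x,y)^2-N_2(x,y)\bigr).
$$

Thus $O$ is equitable.

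Now let $xy$ be an edge and $r\in\{5,6\}$. Erasing backtracks from a walk from $x$ to $y$ cannot leave a walk of length two or three. A walk of length $r-1$ therefore either reduces to $xy$, or is a path that closes to a ring. The total probability of the first kind can be computed in the covering tree, so it depends only on $\chi(x),\chi(y)$. Subtracting it from $\mathbf P^{r-1}(x,y)$ leaves $d_yw_r(xy)$. ∎

## A.2 Recognizing Polycyclic Graphs

Let $n_r(e)$ be the number of rings of length $r$ through an edge $e$. The *type* of $e$ is $(n_5(e),n_6(e))$.

**Lemma 3.** *The graph $H$ is polycyclic, and edge types are visible.*

*Proof.* Ring edges are those with $w_5+w_6>0$, so each node of $H$ has at most three. If they are $e_1,e_2,e_3$, the total weight of rings of length $r$ through the corner $e_1e_2$ is

$$
\tfrac12\bigl(w_r(e_1)+w_r(e_2)-w_r(e_3)\bigr), \tag{3}
$$

where a missing edge has weight zero. Comparing with a node of $G$ of the same color, we see that no corner of $H$ lies on both a pentagon and a hexagon. Also, the number $h(x)\le3$ of corners at $x$ that lie on hexagons depends only on $\chi(x)$.

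Let $\mu(x,y)\le3$ count the three-edge paths from $x$ to $y$, and put

$$
s(x)=\sum_y\max\{\mu(x,y)-1,0\}.
$$

This is the number of such paths from $x$, minus the number of $y$ with $N(x,y)>0$. It depends only on $\chi(x)$. In $G$ we have $\mu\le2$, and both $s(x)$ and $h(x)$ count the hexagons through $x$. Hence $s=h\le3$ in $H$ as well.

Call $y$ a *partner* of $x$ if $\mu(x,y)=3$. Since $s\le3$, a node has at most one partner. A node $x$ without a partner lies on exactly $s(x)=h(x)$ hexagons, so no corner at $x$ lies on two.

Suppose that $a,b$ are partners, with paths $a\,a_i\,b_i\,b$ for $i=1,2,3$. The corner $a\,a_i\,b_i$ lies on two hexagons, so $a_i$ has a partner. We have $\mu(a_i,b_j)\ge2$ for both $j\ne i$. As $s(a_i)\le3$, its partner is $b_{\pi(i)}$ for some $\pi(i)\ne i$. By uniqueness of partners, $\pi$ is injective.

Write the third path from $a_i$ to its partner as $a_i\,c_i\,z_i\,b_{\pi(i)}$. Then $z_i\ne b$, and the paths $a\,a_i\,c_i\,z_i$ and $a\,a_{\pi(i)}\,b_{\pi(i)}\,z_i$ give $\mu(a,z_i)\ge2$. The $z_i$ are distinct, since otherwise there is a four-cycle through $b$. Thus $s(a)\ge5$, a contradiction.

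So no corner lies on two hexagons. If a corner lay on two pentagons, their remaining paths would form a hexagon sharing a corner with a pentagon, which we have excluded. Hence $H$ is polycyclic. Finally, eq. (3) recovers the type of $xy$ from $w_5(xy)$, $w_6(xy)$ and the color of $x$. ∎

# B Unique Continuation

A *sheet* is a ring system of $\widetilde G$ or $\widetilde H$. By van Kampen's theorem, every sheet is simply connected, and contracting the sheets turns each ring cover into a tree. Colors, degrees and weights are pulled back to the covers. Isomorphisms of sheets are required to preserve colors.

Write $\mathbf e_c$ for the basis vector of a color $c$. By Appendix A, nodes $x$ of the same color agree in both of the following.

- **(N)** The multiset of pairs (type of $xy$, $\chi(y)$) over the neighbors $y$.
- **(O)** The sum of $w(R)\,\mathbf e_{\chi(y)}$ over the hexagons $R$ through $x$, where $y$ is opposite to $x$ in $R$.

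In particular, a color determines the number $n_r(x)$ of rings of length $r$ through $x$. We also use the following fact, which follows from conditions 2 and 3 of Section 3.2.

- **(B)** Let $x,y,z$ be consecutive on a ring, and suppose that $xy$ lies on no other ring. Then either $y$ has only two ring edges, or $yz$ is the only edge at $y$ lying on two rings. The same holds with "pentagon" in place of "ring" throughout.

In either case, (N) determines $\chi(z)$ from $\chi(x)$ and $\chi(y)$.

## B.1 Propagation

A *match* is an isomorphism $\varphi:R\to R'$ between rings of sheets that preserves colors and edge types. If $e,e^+$ are the edges of $R$ at $z$, then

$$
n_r(e)+n_r(e^+)=n_r(z)+\mathbb 1_{\{|R|=r\}}.
$$

So a color-preserving isomorphism of rings is a match as soon as it preserves the type of one edge.

Let $e$ be a non-boundary edge of $R$. The other ring through $e$ has the same length as the other ring through $\varphi(e)$. Let $\varphi_e$ be the isomorphism between them that agrees with $\varphi$ on the ends of $e$. It is a match exactly when it preserves colors. We call $\varphi$ *secure* if $R$ has a boundary edge or some $\varphi_e$ is a match.

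Write $R=(v_0,v_1,\dots)$ with cyclic indices. When $v_iv_{i+1}$ is not a boundary edge, write the other ring through it as

$$
F_i=(v_i,\ u_i,\ p_i,\ q_{i+1},\ u_{i+1},\ v_{i+1}),
$$

with $p_i=q_{i+1}$ if $F_i$ is a pentagon. Thus $u_i$ is the third ring neighbor of $v_i$. In a hexagon $F_i$, the node $v_i$ is opposite to $q_{i+1}$, and $v_{i+1}$ is opposite to $p_i$. Primes denote the corresponding objects around $R'$.

**Lemma 4.** *A secure match extends to an isomorphism of sheets.*

*Proof.* We first show that every $\varphi_e$ is a match. Go around $R$, starting from a boundary edge or from an edge already known to give a match. Suppose that $F_i$ exists, and that $v_{i-1}v_i$ is a boundary edge or gives a match.

1. Apply (N) at $v_i$ and at $v_{i+1}$, and cancel the edges of $R$. This shows that $u_i$ and $u_{i+1}$ have the colors of $u_i'$ and $u_{i+1}'$.
2. If $v_{i-1}v_i$ is a boundary edge, so are $v_iu_i$ and $v_i'u_i'$, and (B) gives $\chi(p_i)=\chi(p_i')$. Otherwise the same equality follows from (N) at $u_i$, after cancelling the two edges of $F_{i-1}$.
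3. If $F_i$ is a hexagon, only $q_{i+1}$ remains. All other rings through $v_i$ are matched, so their terms in (O) cancel. The remaining terms have positive weights, which gives $\chi(q_{i+1})=\chi(q_{i+1}')$.

Each $\varphi_e$ is again secure, because $(\varphi_e)_e=\varphi$.

Take one disc for every match reachable from $\varphi$ by these steps, and glue the discs of $\psi$ and $\psi_e$ along $e$. Around a node, the successive matches are all induced by one bijection of its at most three ring edges. They therefore close up after one turn around an interior node. The resulting connected surface is a covering space of both sheets. The sheets are simply connected, so both coverings are isomorphisms. ∎

## B.2 Starting at an Anchor

Call a pentagon *surrounded* if all five rings $F_i$ exist and are hexagons.

**Lemma 5.** *Let $R$ be a surrounded pentagon. Suppose that all $p_i$ have color $a$ and all $q_i$ have color $b$, where possibly $a=b$. Then $R$ is monochromatic.*

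*Proof.* Each $v_i$ lies on exactly one pentagon, so its color determines the colors of its two neighbors on $R$ as a multiset. Hence two nodes of $R$ with equal colors are related by a color-preserving symmetry of $R$. The coloring of $R$ is therefore constant, injective, or of the form $c_0c_1c_2c_2c_1$ with three distinct colors.

The node $p_i$ is opposite to $v_{i+1}$. By (O), every node of color $a$ is opposite to nodes of all colors occurring on $R$. It lies on at most three hexagons, which excludes five colors.

In the three-color case, each node of color $a$ has exactly one opposite node of each color $c_j$. Each node of color $c_j$ lies on two hexagons, and its opposite nodes have colors $a$ and $b$. Counting opposite pairs in the finite graph $G\sqcup H$ shows that the classes $c_0$ and $c_1$ have equal size. Counting pentagon edges between them shows that the class $c_1$ is twice as large. This is a contradiction. ∎

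**Lemma 6.** *Let $R$ be the only ring through $x$, or the only pentagon through $x$. If $\chi(x')=\chi(x)$, a sheet isomorphism takes $x$ to $x'$. Unless $R$ is a surrounded pentagon, it can also be chosen to take a given edge $xy$ of $R$ to any edge $x'y'$ of the same type with $\chi(y')=\chi(y)$.*

*Proof.* Let $R'$ be the only ring, respectively the only pentagon, through $x'$. By (N), an edge $x'y'$ as in the statement exists, and any such edge lies on $R'$. Let $\varphi:R\to R'$ take $x,y$ to $x',y'$. It preserves the color of the other neighbor of $x$ by (N), and of the next node on each side by (B). If $R$ is a hexagon, (O) at $x$ handles the last node. So $\varphi$ is a match.

If $R$ has a boundary edge, we apply Lemma 4. Otherwise $R$ is a pentagon, all $F_i$ exist, and the two through $x$ are hexagons. By (N), $\chi(u_i)=\chi(u_i')$ for all $i$.

Suppose that $R$ is not surrounded. Choose $i$ such that $F_{i-1}$ is a pentagon and $F_i$ is a hexagon. Then $n_5(u_iq_i)=n_5(u_ip_i)+1$, and likewise with primes. Applying (N) at $u_i$ and cancelling $u_iv_i$ gives $\chi(q_i)=\chi(q_i')$. Thus $F_{i-1}$ is matched, and $\varphi$ is secure.

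Suppose that $R$ is surrounded, and put $\Delta z=\mathbf e_{\chi(z)}-\mathbf e_{\chi(z')}$. Applying (N) at $u_i$ gives

$$
\Delta p_i+\Delta q_i=0.
$$

The sum (O) at $v_i$ has two positive terms, so it determines the multiset of their two colors. Hence

$$
\Delta p_{i-1}+\Delta q_{i+1}=0.
$$

It follows that $\Delta p_{i+1}=\Delta p_{i-1}$. As five is odd, $\Delta p_i$ is constant. If it is zero, $\varphi$ is secure.

Otherwise there are colors $a\ne b$ such that all $p_i,q_i'$ have color $a$ and all $q_i,p_i'$ have color $b$. By Lemma 5, $R$ is monochromatic, and then so is the set of the $u_i$. Compose $\varphi$ with the reflection of $R'$ fixing $x'$. This exchanges the roles of the $p'$ and $q'$ nodes and gives a secure match. ∎

## B.3 From Anchors to All Nodes

Call a node $v$ of a sheet *settled* if every node of its color is the image of $v$ under a sheet isomorphism. This property depends only on the color.

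**Lemma 7.** *Every node of an anchored sheet is settled.*

*Proof.* Let $\sim$ mean either "joined by a ring edge of a fixed type" or "opposite in a hexagon". Suppose that $v$ is settled and $v\sim z$. By (N) or (O), any $z'$ with $\chi(z')=\chi(z)$ satisfies $v'\sim z'$ for some $v'$ of color $\chi(v)$. Choose an isomorphism taking $v$ to $v'$. It exhibits $z'$ as the image of a node of color $\chi(z)$ related to $v$. In particular:

**(★)** If $v$ is settled, $v\sim z$ and $z$ is unsettled, then $v$ is related to a second node of color $\chi(z)$, which is also unsettled.

Suppose that all nodes of a ring $R$ are settled, and that $R$ has a boundary edge or an adjacent settled ring. The three steps in the proof of Lemma 4 then settle each $F_i$ in turn. Indeed, (★) applies first to $u_i$ and $u_{i+1}$. It applies next to $p_i$, using (B) in the boundary case. It applies last to the node opposite $v_i$. So settledness spreads over the whole sheet, and it suffices to find one such ring.

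Take $x$ and $R$ as in Lemma 6. Suppose first that $R$ is not surrounded. Then $x$ is settled. So is each neighbor $y$ of $x$ on $R$: given $y'$ of its color, (N) supplies a suitable edge $x'y'$, and Lemma 6 applies. By (B) and (★), all of $R$ is settled. If $R$ has no boundary edge, choose a pentagon $F_{i-1}$ next to a hexagon $F_i$. The $u_j$ are settled by (★). So is $q_i$, because $u_iq_i$ and $u_ip_i$ have different types. Thus $F_{i-1}$ is settled.

Suppose now that $R$ is surrounded. Each $v_i$ is an anchor, so all $v_i$ and all $u_i$ are settled. Assume that one of the nodes $p_i,q_i$ is not. By (★), an unsettled color passes between $p_i$ and $q_i$, and between $p_{i-1}$ and $q_{i+1}$. These links connect all ten nodes, so they share one unsettled color $a$.

By Lemma 5, $R$ is monochromatic. Its reflection fixing $v_0$ is then a secure match, and extends to an automorphism exchanging $p_0$ and $q_0$. The first paragraph, applied at $u_0$, shows that every node of color $a$ is an image of $p_0$ or of $q_0$. Hence $p_0$ is settled, a contradiction. ∎

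# C Proofs of the Main Results

## C.1 Covers and Simply Connected Molecules

*Proof of Theorem 1.* By Lemma 3, $H$ is polycyclic. Call a sheet, or a single node on no ring, a *piece*. Each ring cover is a tree of pieces joined by non-ring edges.

Lemma 7 maps the piece containing a lift of $x$ isomorphically to the piece containing a lift of $x'$, taking one lift to the other. At each mapped node, (N) gives a color-preserving bijection of the non-ring edges. It can be chosen to respect the edge by which we arrived, if there is one. Map the pieces at their other ends by Lemma 7, and continue. Since the pieces form a tree on both sides, this defines an isomorphism. ∎

*Proof of Theorem 2.* Here $\widetilde G=G$. If $\chi(x)=\chi(x')$, Theorem 1 gives a color-preserving covering $G\to H$ that takes $x$ to $x'$. The graphs are connected and have equal order, so the covering is an isomorphism. Taking $H$ to be a copy of $G$ gives the statement on orbits. ∎

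*Proof of Corollary 1.* A benzenoid is polycyclic, its ring complex is a disc, and it has a node on exactly one ring. So Theorem 2 applies.

For fullerenes we use the fact that no set of fewer than five edges separates two cycles [20]. A non-facial cycle of length at most six has between one and three edges leaving it on one side, counting a chord twice. That side must then consist of one chord or of one node with three edges. This gives two faces of total length at most 8, or three faces of total length at most 12. Both are impossible. Hence all cycles of length at most six are faces. A fullerene is therefore polycyclic, and its ring complex is a sphere.

Suppose that a fullerene on $n$ nodes is not anchored. The function $n_5$ never equals one, and it changes by at most one along an edge. Thus $n_5\ge2$ everywhere. There are twelve pentagons, so $2n\le60$. Equality would force the five rings around a pentagon to alternate in length. Hence $n\le28$, and Theorem 2 covers all larger fullerenes.

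Finally, let $G$ be an unlabeled fullerene without an anchor, and let $H$ have the same colors. By Lemma 3, $H$ is cubic and its ring complex is a closed surface of Euler characteristic two. So $H$ is a fullerene of the same order with $n_5\ge2$ everywhere. There is one fullerene of each order 20, 24 and 26, none of order 22, and two of order 28 [21]. Only one of the last two has pairwise disjoint hexagons. Therefore $H\cong G$. ∎

## C.2 Holes

An automorphism of a sheet is determined by its action on one directed boundary edge, since it then extends uniquely from ring to ring.

*Proof of Theorem 3.* Let $\chi$ be a stable coloring that determines boundary lengths. Let $x,x'$ have the same color and lie in ring systems $G_0,H_0$. Identify the sheets above them by Lemma 7.

The deck group of a sphere with holes is generated by translations of boundary lines, each by the length of the boundary cycle below it. Boundary lengths agree, so these translations also belong to the deck group of $H_0$. We obtain a color-preserving covering $G_0\to H_0$ that takes $x$ to $x'$.

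The ring systems and remaining nodes of $G$ form a tree. As in the proof of Theorem 1, these maps combine into a covering $G\to H$. It is an isomorphism because the orders agree. This proves part 1.

The pair colors of 2-WL determine connectedness and the entries of all powers of $\mathbf P$. So its node coloring is stable. By Lemma 3, the pair colors also determine which edges are boundary edges, and hence the sizes of their components. The preceding argument applies and proves part 2.

Corollary 1 gives the upper bound for fullerenes. Ordinary color refinement does not separate cubic graphs of equal order, which gives the lower bound. ∎

*Proof of Theorem 4.* Let $K\ge n+1$, and let $H$ have the same colors as $G$. By Theorem 1, both graphs are quotients of one strip $X$ with two boundary lines. The ring complex of $H$ has boundary and has Euler characteristic zero, so it is an annulus or a Möbius band. Write $G=X/\langle\tau\rangle$ and $H=X/\langle\tau'\rangle$.

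The automorphisms translating both boundary lines form an infinite cyclic normal subgroup $T$ of $\operatorname{Aut}(X)$. The order of the quotient by a subgroup of $T$ is proportional to its index. If $H$ is an annulus, then $\tau,\tau'\in T$. Equal orders give $\tau'=\tau^{\pm1}$, so $H\cong G$.

Suppose that $H$ is a Möbius band. Comparing double covers gives $\tau'^2=\tau^2$, after possibly inverting $\tau'$. Conjugation by $\tau'$ fixes $\tau^2$, so it fixes $T$. Thus $\sigma=\tau'\tau^{-1}$ is an involution that commutes with $\tau$, reverses orientation and exchanges the boundary lines.

An orientation-reversing involution of the plane is conjugate to a reflection [22]. Applied to the interior of $X$, this shows that the fixed set of $\sigma$ separates $X$ into two halves. Let $X_+$ be the set of nodes in one open half. It is $\tau$-invariant and contains a boundary line. An edge between the halves contains a fixed point, so it joins some $z$ to $\sigma z$.

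On functions odd under $\sigma$, the transition matrix $\mathbf P_X$ acts by

$$
Q(x,y)=\mathbf P_X(x,y)-\mathbf P_X(x,\sigma y),\qquad x,y\in X_+.
$$

This matrix agrees with $\mathbf P_X$ off the diagonal. Let $F$ be a set of representatives of the $\tau$-orbits in $X_+$. Together with $\sigma F$ and representatives of the fixed nodes, it represents the nodes of both quotients. Lifting closed walks gives

$$
\operatorname{tr}\mathbf P_G^k-\operatorname{tr}\mathbf P_H^k
=2\sum_{x\in F}\ \sum_{j\text{ odd}}Q^k(x,\tau^jx).
$$

Take $k$ to be the least length of a walk in $X_+$ from some $x$ to $\tau^jx$ with $j$ odd. The boundary line shows that $k\le n$. By minimality, no contribution to the sum uses a diagonal entry of $Q$, so the sum is positive. But the colors determine both traces for $k<K$. This is a contradiction.

For the lower bound, let $X$ be the infinite straight row of hexagons. Let $\tau$ translate it by $m\ge4$ hexagons, and let $\sigma$ reflect it in its long axis. Then $X/\langle\tau\rangle$ is an anchored polycyclic annulus on $4m$ nodes. It is bipartite, whereas $X/\langle\tau\sigma\rangle$ is not.

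In both quotients, each nontrivial deck transformation moves every node by at least $2m$. If $K\le m$, balls of radius $K-1$ therefore project injectively, and the nonzero entries in eq. (2) are those of $X$. The strip has two node orbits, given by the degree. Hence coloring by degree is stable on the union of the two quotients, and GD-WL does not separate them. ∎

# D Counterexamples

*Proof of Proposition 1.* In a cubic graph without cycles of length three or four, every row of $(\mathbf I,\mathbf P,\mathbf P^2)$ has the same nonzero entries. There is one entry $(1,0,\frac13)$, three entries $(0,\frac13,0)$ and six entries $(0,0,\frac19)$. So the constant coloring is stable on any two such graphs of equal order. This proves part 1.

For part 2, let $f$ be the antipodal quotient map from the dodecahedron to the Petersen graph. The faces map onto six of the twelve pentagons of the Petersen graph. Its automorphism group is transitive on these twelve, so some automorphism $\alpha$ does not preserve that set of six. Label one dodecahedron by $f$ and another by $\alpha\circ f$. The collections of label sets on their faces differ, so the labeled graphs are not isomorphic.

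Both labelings are coverings of the Petersen graph. Their label indicator matrices $L$ therefore satisfy $\mathbf AL=L\mathbf A_{\mathrm{Pet}}$. The dodecahedron is distance-regular, so each distance matrix is a polynomial in $\mathbf A$. Hence the number of nodes with a given label at a given distance from $x$ depends only on the label of $x$, and is the same in both graphs. Distance-regularity also makes $\mathbf P^k(x,y)$ a function of $k$ and the distance. The labeling is therefore stable for every $K$. ∎
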